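\documentclass[11pt, a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,algorithm}
\usepackage[T1]{fontenc}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}

\newcommand{\ip}[2]{\left\langle #1,#2 \right\rangle}
\newcommand{\expect}[1]{\mathbb{E}\left[{#1}\right]}
\newcommand{\norm}[1]{\left\| #1 \right\|}

\begin{document}
\title{A Short Proof of the Regret Bound for\\
  Thompson Sampling with Linear Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  This note gives a short, self-contained proof of Gopalan's 2013
  regret bound for Gaussian Thompson sampling with full information.
  The gain from seeing the next state in advance is nonnegative, and it
  telescopes along every line parallel to that state. Its expectation
  is therefore controlled by the height of a one-dimensional Gaussian
  density. No be-the-leader lemma, comparison of densities or
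  differentiation is needed. The argument covers rewards of either
  sign, removes one of the three terms of the original bound, and makes
  another independent of the dimension.
\end{abstract}

\section{Setup}
We work in the online linear model of Kalai and Vempala \cite{KV}. A
sequence of states $s_1, s_2, \ldots$ in
$\mathcal{S} \subset \mathbb{R}^n$ is fixed in advance. In round $t$
the learner picks $d_t \in \mathcal{D} \subset \mathbb{R}^n$, then sees
$s_t$ and earns $\ip{d_t}{s_t}$. Put $S_t = s_1 + \cdots + s_t$ and
$S_0 = 0$, and let $Z \sim \mathcal{N}(0,I_n)$.

Algorithm \ref{alg:tsg} is the Thompson sampling rule of Gopalan
\cite{Gop}, with parameter $\epsilon > 0$. As in \cite{Gop}, linear
functions are taken to attain their maxima on $\mathcal{D}$. We write
$M(x)$ for a maximizer of $\ip{d}{x}$ over $d \in \mathcal{D}$. Ties
may be broken by any measurable rule, and the proof allows a different
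rule in each round.

\begin{algorithm}[htbp]
  \caption{TSG($\epsilon$)}
  \label{alg:tsg}
  In each round $t = 1, 2, \ldots$:
  \begin{enumerate}
  \item Give $\mu$ the prior $\mathcal{N}(0,\epsilon^{-1}I_n)$. If
    $t \geq 2$, model $s_1, \ldots, s_{t-1}$ as independent Gaussian
    vectors with mean $\mu$ and covariance
    $\frac{1}{\epsilon(t-1)}I_n$.
  \item Sample $\theta_t$ from the posterior of $\mu$, and choose
    $d_t = M(\theta_t)$.
  \end{enumerate}
\end{algorithm}

For $k = t-1 \geq 1$, the conjugate Gaussian update gives
\[
  \theta_t \sim \mathcal{N}\left(\frac{k\,S_{t-1}}{1+k^2},\,
  \frac{I_n}{\epsilon(1+k^2)}\right),
  \qquad \text{so} \qquad
  \frac{1+k^2}{k}\,\theta_t \sim
  \mathcal{N}\left(S_{t-1},\, \frac{1+k^{-2}}{\epsilon}\,I_n\right).
\]
In the first round,
$\sqrt{2}\,\theta_1 \sim \mathcal{N}(S_0, \frac{2}{\epsilon}I_n)$.
Positive scaling does not change maximizers. Hence, as observed in
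\cite{Gop},
\begin{equation}
  \label{eqn:fpl}
  d_t \text{ has the law of } M(S_{t-1} + \sigma_t Z),
  \qquad \text{where} \quad
  \sqrt{2/\epsilon} = \sigma_1 \geq \sigma_2 \geq \cdots \geq
  1/\sqrt{\epsilon}.
\end{equation}
This is all that we use about the algorithm.

By (\ref{eqn:fpl}), TSG is a Follow-the-Perturbed-Leader strategy. The
main step in analysing such a strategy is to bound the cost of choosing
$d_t$ before $s_t$ is known. Gopalan does this by estimating a Gaussian
likelihood ratio, under the extra assumption that rewards are
nonnegative. His proof also needs the be-the-leader lemma of \cite{KV}
and a bound on the increments of the noise, coupled across rounds.
Abernethy, Lee, Sinha and Tewari \cite{ALST} telescope a smoothed
maximum and control the cost through its Hessian, as do the recent
papers \cite{TN,NTF,Wei}. Hazan \cite[Lemma 14.3]{Haz} treats fixed
variance, pairing the be-the-leader lemma with a stability estimate
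that uses a second Gaussian vector.

We take the smoothed maximum from \cite{ALST}. That shrinking the noise
costs nothing is also known; see Terenin and Negrea \cite{TN}. Our
simplification is in the main step, which becomes the telescoping
integral (\ref{eqn:line}). The resulting inequality (\ref{eqn:gain}) is
not new, since it also follows by computing the total variation
distance between two shifted Gaussians, but the integral makes that
computation unnecessary. The closest ideas we know are monotonicity of
the leader in each noise coordinate, used with exponential noise in
\cite{AGH,SN}, and the use of anti-concentration to prove stability in
\cite{Dud,BDGR}. Here only one direction matters, that of $s_t$ itself.

The bound is stated in terms of the quantities of \cite{Gop}, which we
assume to be finite:
\[
  D = \sup_{d,d' \in \mathcal{D}} \norm{d-d'}_1, \quad\;
  R = \sup_{d \in \mathcal{D},\, s \in \mathcal{S}} |\ip{d}{s}|, \quad\;
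  A_2 = \sup_{s \in \mathcal{S}} \norm{s}_2, \quad\;
  K_{p,n} = \mathbb{E}\norm{Z}_p .
\]
The \emph{regret} after $T$ rounds is
\[
  R^{TSG(\epsilon)}(T) = \max_{d \in \mathcal{D}} \ip{d}{S_T}
  - \sum_{t=1}^T \ip{d_t}{s_t}.
\]

\begin{thm}
  For every $\epsilon > 0$, every $T \geq 1$ and all
  $s_1, \ldots, s_T \in \mathcal{S}$,
  \[
    \expect{R^{TSG(\epsilon)}(T)} \leq
    \sqrt{\frac{2\epsilon}{\pi}}\, R A_2 T
    + \frac{D K_{\infty,n}}{\sqrt{2\epsilon}} .
  \]
\end{thm}

{\bf Note:} Since $K_{2,n} \geq \mathbb{E}|Z_1| = \sqrt{2/\pi}$, this
implies Theorem 1 of \cite{Gop} with its original constants:
\begin{equation}
  \label{eqn:orig}
  \expect{R^{TSG(\epsilon)}(T)} \leq
  \sqrt{\epsilon}\, R A_2 K_{2,n} T + \frac{\epsilon R A_2^2 T}{2}
  + \frac{2 D K_{\infty,n}}{\sqrt{\epsilon}} .
\end{equation}
Both bounds are $O(\sqrt{T})$ when $\epsilon = 1/T$.

\begin{proof}
Let $\Phi(x) = \max_{d \in \mathcal{D}} \ip{d}{x}$. Fix a round $t$,
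and write $s = s_t$, $X = S_{t-1} + \sigma_t Z$ and
$h(y) = \ip{M(y)}{s}$. Then $|h| \leq R$, and
$\mathbb{E}\,h(X) = \mathbb{E}\ip{d_t}{s_t}$ by (\ref{eqn:fpl}). The
inequalities $\Phi(y+s) \geq \ip{M(y)}{y+s}$ and
$\Phi(y) \geq \ip{M(y+s)}{y}$ say that
\begin{equation}
  \label{eqn:sandwich}
  h(y) \leq \Phi(y+s) - \Phi(y) \leq h(y+s).
\end{equation}
In particular $g(y) = h(y+s) - h(y)$, the gain from seeing $s$ in
advance, is nonnegative. Its integral along any line parallel to $s$
telescopes:
\begin{equation}
  \label{eqn:line}
  \int_{\mathbb{R}} g(y+us)\,du
  = \lim_{L \to \infty}
  \left( \int_{L}^{L+1} h(y+us)\,du
       - \int_{-L}^{-L+1} h(y+us)\,du \right)
  \leq 2R .
\end{equation}
If $s \neq 0$, splitting $Z$ into its components along and orthogonal
to $s$ gives $X = Y + Us$, with
$U \sim \mathcal{N}(0, \sigma_t^2/\norm{s}_2^2)$ independent of $Y$.
The density of $U$ is at most $\norm{s}_2/(\sigma_t\sqrt{2\pi})$.
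Conditioning on $Y$ and using $g \geq 0$ and (\ref{eqn:line}), we get
\begin{equation}
  \label{eqn:gain}
  \mathbb{E}\,g(X) \leq \frac{\norm{s}_2}{\sigma_t\sqrt{2\pi}} \cdot 2R
  \leq \sqrt{\frac{2\epsilon}{\pi}}\, R A_2 .
\end{equation}
This also holds if $s = 0$, since then $g = 0$.

Now let $F(x,\sigma) = \mathbb{E}\,\Phi(x+\sigma Z)$. As a function of
$\sigma \in \mathbb{R}$ it is convex and even, so it is nondecreasing
for $\sigma \geq 0$. By $\sigma_{t+1} \leq \sigma_t$,
(\ref{eqn:sandwich}) and (\ref{eqn:gain}), in that order,
\begin{align*}
  F(S_t,\sigma_{t+1}) - F(S_{t-1},\sigma_t)
  &\leq \expect{\Phi(X+s) - \Phi(X)} \\
  &\leq \expect{h(X) + g(X)}
  \leq \mathbb{E}\ip{d_t}{s_t} + \sqrt{\frac{2\epsilon}{\pi}}\, R A_2 .
\end{align*}
Sum over $t = 1, \ldots, T$. The theorem follows because the two
surviving terms on the left satisfy
$F(S_T,\sigma_{T+1}) \geq F(S_T,0) = \Phi(S_T)$ and, by the symmetry of
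$Z$ and H\"older's inequality,
\[
  F(0,\sigma_1) = \frac{\sigma_1}{2}\,\mathbb{E}\ip{M(Z)-M(-Z)}{Z}
  \leq \frac{D K_{\infty,n}}{\sqrt{2\epsilon}} . \qedhere
\]
\end{proof}

{\bf Note on the likelihood:} The algorithm box in \cite{Gop} displays
$1/\sqrt{\epsilon(t-1)}$ as the scale of the likelihood. The posterior
calculation and the proof there treat this number as a standard
deviation, and so does Algorithm \ref{alg:tsg}. Reading it as a
variance would make (\ref{eqn:orig}) false. Indeed, take
$n = \epsilon = 1$, $\mathcal{D} = \{0,1\}$ and
$\mathcal{S} = \{T^{-3/4}\}$. The same update would give
$\sigma_{k+1}^2 = \sqrt{k} + 1/k$, so that
$S_k \leq k^{1/4} \leq \sigma_{k+1}$ for $1 \leq k < T$. Every round
would then have $d_t = 0$ with probability at least
$\mathbb{P}[Z < -1]$. The expected regret would be at least
$\mathbb{P}[Z < -1]\,T^{1/4}$, while the right side of
(\ref{eqn:orig}) stays bounded as $T \to \infty$.

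\end{document}
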